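# Querying Guarded Existential Rules with Nested Equivalences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiuk recently proved that satisfiability is decidable for the equality-free Guarded Fragment with nested equivalence relations $E_1\subseteq E_2\subseteq\cdots$, and observed that conjunctive query entailment is undecidable in this logic. We show that it is decidable for constant-free, equality-free guarded existential rules, with no restriction on where the equivalences occur in the rules, the data or the query. Entailment of unions of conjunctive queries is $(K{+}1)$-ExpTime-complete for every fixed number $K\ge1$ of nested equivalences, Tower-complete in general, and polynomial in the size of the data. It is also finitely controllable: a query that is not entailed fails in a finite model. Entailment becomes undecidable with two equivalences that need not be nested, and with one equivalence when equality is allowed in rule heads.

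## 1 Introduction

Data is often grouped at several levels at once: machines into racks and data centres, or employees into departments and organisations. Such a grouping is a chain $E_1\subseteq E_2\subseteq\cdots$ of equivalence relations, called *nested*. When the data is incomplete, background knowledge is commonly given by existential rules. One then asks whether a conjunctive query holds in every completion of the data that obeys the rules.

For example, a rule may require that any two machines of one data centre communicate through a gateway in the rack of the first. This rule uses an equivalence as a guard. It asks for an object for every pair in a class, and the new objects form further pairs.

**Previous work.** Without equivalences, query entailment under guarded rules is decidable [5] and finitely controllable [3]. Transitivity is a long-standing obstacle in this area. It makes query entailment undecidable in weak guarded logics [17], and positive results have relied on restrictions such as keeping transitive predicates out of guards [1] or allowing only one atom in a rule body [2].

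Fiuk [10] showed that the equality-free Guarded Fragment with freely used nested equivalences has the finite model property and a decidable satisfiability problem. This covers atomic queries. He also noted that conjunctive queries are undecidable in his logic, already with one equivalence, by a result of Rosati [19]. That argument uses disjunction, so it leaves the case of existential rules open.

### 1.1 Our Contribution

We settle this case. We know of no earlier decidability result for it, even with a single equivalence relation.

**Rules and queries.** Signatures contain distinguished binary symbols $E_1,\dots,E_K$, where $K\ge 1$. Structures must interpret them as equivalence relations with $E_1\subseteq\dots\subseteq E_K$.

**Definition 1.** A *guarded rule* is a sentence
$$\forall\bar x\,\big(\beta(\bar x)\to\exists\bar z\,\eta(\bar x,\bar z)\big),$$
where the *body* $\beta$ and the *head* $\eta$ are conjunctions of atoms without constants or equality, and some atom of $\beta$ contains all of $\bar x$. A *database* is a finite non-empty set of ground atoms. A *query* is a disjunction of existentially closed conjunctions of atoms; it may use constants of the database. Databases and queries are equality-free.

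The distinguished symbols may occur anywhere. In particular, rules may use them as guards, create new classes, and merge existing classes.

**Entailment problem.** Given a database $D$, a finite set $\Sigma$ of guarded rules and a query $Q$, we ask whether every model of $D$ and $\Sigma$ satisfies $Q$. If so, we write $D,\Sigma\models Q$.

**Lower bound.** The counters of [10] use disjunction and negation. We show that rules alone can count equally far.

**Theorem 2.** For every $K\ge1$, entailment under guarded rules with $K$ nested equivalences is $(K{+}1)$-ExpTime-hard. It is Tower-hard when $K$ is part of the input. Both bounds hold for ground atomic queries and predicates of arity at most four.

**Upper bound.** Consider the rule
$$xE_1y\to\exists z\,\big(R(z,x)\wedge S(z,y)\wedge xE_1z\big).$$
Its chase contains a subdivision of an infinite clique, even after $E_1$ is deleted. Methods based on bounded treewidth therefore do not apply. First-order query rewriting fails already for guarded rules without equivalences. Nevertheless, we prove the following.

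**Theorem 3.** Guarded rules with nested equivalences are finitely controllable: if $D,\Sigma\not\models Q$, then $Q$ fails in a finite model of $D$ and $\Sigma$.

**Theorem 4.** For every $K\ge1$, entailment under guarded rules with $K$ nested equivalences is $(K{+}1)$-ExpTime-complete. It is Tower-complete when $K$ is part of the input. For fixed $\Sigma$ and $Q$, it is decidable in time polynomial in the size of $D$.

Thus arbitrary queries have the same complexity as atomic ones.

Both theorems come from one construction. We build a model in which classes never merge, and each element or class depends directly on boundedly many older ones. We then identify elements whose histories agree to a fixed depth. A match of the query in the resulting finite quotient is turned, by a bounded number of unification steps, into a small certificate that the query holds in *all* models.

**Limits.** Neither nesting nor the absence of equality can be given up.

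**Theorem 5.** Entailment of one-atom queries under guarded rules is undecidable in each of the following settings:

1. there are two distinguished equivalence relations, which need not be nested;
2. there is one distinguished equivalence relation, and rule heads may be equalities.

### 1.2 Overview of Technical Sections

*Section 2* fixes notation and states the result of [10] that we use.

*Section 3* gives an application to ontology languages.

*Section 4* proves Theorem 2.

*Section 5* proves Theorem 3 and the upper bounds of Theorem 4.

*Sections 6 and 7* discuss related work and extensions.

*Appendix A* proves Theorem 5.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. Let $\mathfrak t(0,n)=n$ and $\mathfrak t(k+1,n)=2^{\mathfrak t(k,n)}$. A quantity is *$k$-exponential* if it is at most $\mathfrak t(k,p(n))$ for a polynomial $p$ in the input size $n$. For the class Tower, see [21].

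Relation symbols have positive arity. We omit the universal quantifiers of rules and treat conjunctions as sets. It is convenient to let $E_0$ denote the identity relation; this symbol never occurs in formulas.

**Guarded Fragment.** In the Guarded Fragment (GF), a quantifier applied to a formula with two or more free variables must be relativised by an atom containing all of them. The following theorem is used only in Section 5.6, and only for constant-free sentences.

**Theorem 6** (Fiuk [10]). If an equality-free sentence of GF has a model in which $E_1\subseteq\dots\subseteq E_K$ are equivalence relations, then it has a finite such model.

## 3 Application in Ontology Languages

**Example (approval chains).** Let $E_1$ mean "same department" and $E_2$ mean "same organisation". A policy states that, for each document of their organisation, every employee can ask an owner who works in the document's department:
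$$\mathrm{Emp}(x)\wedge \mathrm{Doc}(y)\wedge xE_2y\to\exists z\,\big(\mathrm{Emp}(z)\wedge \mathrm{asks}(x,z)\wedge \mathrm{owns}(z,y)\wedge zE_1y\big).$$
An auditor wants to know whether the policies and the recorded facts force a short approval cycle:
$$\exists x,y,z\,\big(\mathrm{asks}(x,y)\wedge \mathrm{asks}(y,z)\wedge \mathrm{asks}(z,x)\big).$$
This query is not guarded, so [10] does not apply to it. Theorem 4 decides the question. By Theorem 3, the answer is the same when only finite organisations are considered.

**Description logics.** Fiuk [10] extends $\mathcal{ALCHI}$ by nested equivalence roles and by *pairwise existential dependencies*. The latter are axioms $r(x,y)\to\exists z\,(p(x,z)\wedge q(y,z))$, where $r,p,q$ are roles or inverse roles. These axioms are guarded rules, and so are the normalised axioms of the Horn logic $\mathcal{ELHI}$.

**Corollary 7.** For $\mathcal{ELHI}$ with nested equivalence roles and pairwise existential dependencies, entailment of unions of conjunctive queries is decidable, finitely controllable, and in PTime in data complexity.

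## 4 Non-Elementary Lower Bound

We use nested counters, following Stockmeyer [22] and Fiuk [10]. Without disjunction, the bits of a new counter cannot be guessed and then checked. Our rules therefore use a single traversal of the bit positions both to compare two counters and to write one of them.

Fix $K\ge1$ and $n\ge2$. For $0\le k<K$, put $N_k=\mathfrak t(k+1,n)$ and call the integers $0,\dots,N_k-1$ the *$k$-numerals*. A $0$-numeral has $n$ bits. For $k\ge1$, the bit positions of a $k$-numeral are the $(k{-}1)$-numerals.

Fix an alternating Turing machine with a circular tape of length $N_{K-1}=\mathfrak t(K,n)$. A configuration is a word of this length in which exactly one letter also carries the state. Every configuration has two successors, and a halting configuration is its own successor. The letter at position $j+1$ of the $i$th successor is a function $f_i$ of the letters at positions $j,j+1,j+2$.

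**Standard model.** The elements of the structure $\mathfrak S$ are the tuples $x=(x_0,\dots,x_K)$, where $x_k$ is a $k$-numeral for $k<K$ and $x_K$ is a configuration. Two tuples are $E_k$-related if they agree on coordinates $k,\dots,K$. We introduce each predicate by its meaning in $\mathfrak S$. Every rule below is true under these meanings.

### 4.1 Counters without Disjunction

Let $\rho$ range over three functions on $k$-numerals: the identity, the successor modulo $N_k$, and the constant $N_k-1$. Each is computed by a deterministic letter-to-letter transducer with at most two states, which starts in state $s_0$ at the least significant bit.

**Signature.** For $0\le k<K$ and $b\in\{0,1\}$ we use the following predicates.

- $R^\rho_k(x,y)$ means $y_k=\rho(x_k)$. For the identity and the successor we write $\mathrm{Eq}_k$ and $\mathrm{Suc}_k$. For the constant function, $\mathrm{Max}_k(x)$ abbreviates $R^\rho_k(x,x)$.
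- $Z_k(x)$ means $x_k=0$, and $M_k(x)$ means $x_k<N_k-1$.
- $A^b_j(x)$, for $0\le j<n$, means that bit $j$ of $x_0$ is $b$.
- $B^b_k(x)$, for $k\ge1$, means that bit number $x_{k-1}$ of $x_k$ is $b$.
- $L(x,y)$ is always true in $\mathfrak S$. It starts a traversal.
- $V^{\rho,s}_j(x,y)$, for $0\le j\le n$, means that the transducer for $\rho$ turns the $j$ lowest bits of $x_0$ into those of $y_0$ and reaches state $s$.
- $W^{\rho,s}_k(x,y,u,v)$, for $k\ge1$, means the same for $x_k$, $y_k$ and $j=u_{k-1}=v_{k-1}$. It also requires $uE_kx$ and $vE_ky$.

**Base rules.** In the following rules, the transducer for $\rho$ in state $s$ reads $a$, writes $b$ and moves to $s'$. We take one rule for every such transition and all meaningful indices.
$$xE_Ky\to L(x,y),\qquad R^\rho_k(x,y)\to L(x,y)\tag{1}$$
$$L(x,y)\to V^{\rho,s_0}_0(x,y),\qquad V^{\rho,s}_n(x,y)\to R^\rho_0(x,y)\tag{2}$$
$$V^{\rho,s}_j(x,y)\wedge A^a_j(x)\wedge R^\rho_0(x,y)\to A^b_j(y)\tag{3}$$
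$$V^{\rho,s}_j(x,y)\wedge A^a_j(x)\wedge A^b_j(y)\to V^{\rho,s'}_{j+1}(x,y)\tag{4}$$
$$Z_0(x)\to A^0_j(x),\qquad A^0_j(x)\to M_0(x)\tag{5}$$

**Inductive rules.** Let $1\le k<K$ and $e\in\{0,1\}$. Write $\theta$ for $W^{\rho,s}_k(x,y,u,v)\wedge B^a_k(u)$.
$$xE_kx\to\exists u,u'\,\big(xE_ku\wedge Z_{k-1}(u)\wedge xE_ku'\wedge \mathrm{Suc}_{k-1}(x,u')\big)\tag{6}$$
$$xE_ku\wedge Z_k(x)\to B^0_k(u),\qquad xE_ku\wedge B^0_k(u)\to M_k(x)\tag{7}$$
$$uE_ku'\wedge \mathrm{Eq}_{k-1}(u,u')\wedge B^e_k(u')\to B^e_k(u)\tag{8}$$
$$L(x,y)\to\exists u,v\,\big(W^{\rho,s_0}_k(x,y,u,v)\wedge uE_kx\wedge vE_ky\wedge Z_{k-1}(u)\wedge Z_{k-1}(v)\big)\tag{9}$$
$$\theta\wedge R^\rho_k(x,y)\to B^b_k(v)\tag{10}$$
$$\begin{aligned}\theta\wedge B^b_k(v)\wedge M_{k-1}(u)\to\exists u',v'\,\big(&W^{\rho,s'}_k(x,y,u',v')\wedge uE_ku'\wedge vE_kv'\\&\wedge \mathrm{Suc}_{k-1}(u,u')\wedge \mathrm{Suc}_{k-1}(v,v')\big)\end{aligned}\tag{11}$$
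$$\theta\wedge B^b_k(v)\wedge \mathrm{Max}_{k-1}(u)\to R^\rho_k(x,y)\tag{12}$$

Consider an arbitrary model of these rules, and a $k$-numeral $i$ with bits $b_0,b_1,\dots$. For $k=0$, an element $x$ *has $0$-value $i$* if $A^{b_j}_j(x)$ holds for all $j$. For $k\ge1$, it *has $k$-value $i$* if, for every position $j$, some $u$ with $uE_kx$ has $(k{-}1)$-value $j$ and satisfies $B^{b_j}_k(u)$. An element may have several values or none.

**Lemma 8.** The following hold in every model of (1)–(12), for $0\le k<K$.

- (a) If $Z_k(x)$, then $x$ has $k$-value $0$. If $x$ has a $k$-value below $N_k-1$, then $M_k(x)$.
- (b) If $x$ has $k$-value $i$ and $R^\rho_k(x,y)$, then $y$ has $k$-value $\rho(i)$.
- (c) If $x$ and $y$ have $k$-values $i$ and $\rho(i)$, and $L(x,y)$, then $R^\rho_k(x,y)$.

*Proof.* We use induction on $k$. For $k=0$, item (a) is (5). For (b) and (c), follow the run of the transducer using (1), (2) and (4). In (b), rule (3) supplies the bits of $y$.

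Let $k\ge1$. By (6) and induction, every $E_k$-class has elements of all $(k{-}1)$-values. Hence (7) gives (a). By (1), (8) and induction, if $x$ has $k$-value $i$, then *every* element of its $E_k$-class with $(k{-}1)$-value $j$ carries bit $j$ of $i$.

For (b) and (c), rules (9) and (11) produce elements $u_jE_kx$ and $v_jE_ky$ of $(k{-}1)$-value $j$, for $j=0,1,\dots,N_{k-1}-1$. They satisfy $W^{\rho,s}_k(x,y,u_j,v_j)$, where $s$ is the state after reading $j$ bits of $i$. To see that each step applies, note that $u_j$ carries bit $j$ of $i$ by the preceding paragraph. The element $v_j$ carries bit $j$ of $\rho(i)$, by (10) in case (b) and by the preceding paragraph in case (c). This proves (b). At the last position, $\mathrm{Max}_{k-1}(u_j)$ holds by (1) and induction, so (12) gives (c). ∎

### 4.2 Complexity Lower Bound

We drop the index $K-1$ from $Z$, $M$, $\mathrm{Eq}$ and $\mathrm{Suc}$, and add the following predicates.

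- $P_\gamma(x)$: the letter of $x_K$ at position $x_{K-1}$ is $\gamma$.
- $\mathrm{Blank}(x)$: all letters from that position to position $N_{K-1}-1$ are the blank $\square$.
- $T_i(u,v)$: $v_K$ is the $i$th successor of $u_K$, and $u_{K-1}=v_{K-1}$.
- $G_i(u,u',u'',v')$: the elements $u,u',u''$ are consecutive positions of one configuration, and $T_i(u',v')$.
- $\mathrm{Br}(x,y_1,y_2)$: both $T_1(x,y_1)$ and $T_2(x,y_2)$ hold.
- $\mathrm{All}(x)$, $\mathrm{Some}(x)$, $\mathrm{Acc}(x)$: the configuration $x_K$ is universal, is existential, or leads to acceptance, respectively.

**Transitions.** For $i\in\{1,2\}$ and all letters $\gamma,\gamma',\gamma''$ we take
$$uE_Ku'\wedge \mathrm{Eq}(u,u')\wedge P_\gamma(u')\to P_\gamma(u)\tag{13}$$
$$Z(x)\to\exists y_1,y_2\,\big(\mathrm{Br}(x,y_1,y_2)\wedge Z(y_1)\wedge Z(y_2)\wedge T_1(x,y_1)\wedge T_2(x,y_2)\big)\tag{14}$$
$$\begin{aligned}T_i(u,v)\to\exists u',u'',v'\,\big(&G_i(u,u',u'',v')\wedge T_i(u',v')\wedge uE_Ku'\wedge uE_Ku''\wedge vE_Kv'\\&\wedge \mathrm{Suc}(u,u')\wedge \mathrm{Suc}(u',u'')\wedge \mathrm{Suc}(v,v')\big)\end{aligned}\tag{15}$$
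$$G_i(u,u',u'',v')\wedge P_\gamma(u)\wedge P_{\gamma'}(u')\wedge P_{\gamma''}(u'')\to P_{f_i(\gamma,\gamma',\gamma'')}(v')\tag{16}$$

**Accepting condition.** If $\gamma$ carries an accepting, universal or existential state, we add a rule with body $xE_Ku\wedge P_\gamma(u)$ and head $\mathrm{Acc}(x)$, $\mathrm{All}(x)$ or $\mathrm{Some}(x)$, respectively. We also add
$$\mathrm{Br}(x,y_1,y_2)\wedge \mathrm{All}(x)\wedge \mathrm{Acc}(y_1)\wedge \mathrm{Acc}(y_2)\to \mathrm{Acc}(x),$$
$$\mathrm{Br}(x,y_1,y_2)\wedge \mathrm{Some}(x)\wedge \mathrm{Acc}(y_i)\to \mathrm{Acc}(x).$$

**Initial configuration.** Let it consist of $\gamma_0\cdots\gamma_{l-1}$ followed by blanks, where $l<n$. The database contains $Z(c_0)$ and $\mathrm{Blank}(c_l)$. For $j<l$ it contains $c_jE_Kc_{j+1}$, $\mathrm{Suc}(c_j,c_{j+1})$ and $P_{\gamma_j}(c_j)$. The last rules are
$$\mathrm{Blank}(u)\to P_\square(u),\qquad \mathrm{Blank}(u)\wedge M(u)\to\exists u'\,\big(uE_Ku'\wedge \mathrm{Suc}(u,u')\wedge \mathrm{Blank}(u')\big).$$

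**Proof of Theorem 2.** We claim that $\mathrm{Acc}(c_0)$ is entailed exactly when the machine accepts. If it does not accept, then $\mathfrak S$ is a countermodel, with $c_j$ interpreted as position $j$ of the initial configuration.

Conversely, take any model. Say that $x$ *holds* a configuration if, for each position $j$, some $u$ with $uE_Kx$ has $(K{-}1)$-value $j$ and satisfies the predicate of the $j$th letter. By Lemma 8 and (13), every $u$ with $uE_Kx$ and this value then satisfies that predicate.

By Lemma 8, $c_0$ holds the initial configuration. Suppose that $Z(x)$ and that $x$ holds a configuration. Rule (14) gives $y_1$ and $y_2$, and $N_{K-1}$ rounds of (15) and (16) show that $y_i$ holds the $i$th successor. By induction on accepting computation trees, $\mathrm{Acc}(x)$ is true whenever $Z(x)$ and $x$ holds a configuration leading to acceptance. This proves the claim.

All rules are guarded, and the construction takes time polynomial in $K$, $n$ and the size of the machine. Alternating $K$-exponential space equals $(K{+}1)$-ExpTime [7]. Since the reduction is uniform in $K$, it also gives Tower-hardness. ∎

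## 5 Upper Bound

Fix $D$, $\Sigma$ and $Q$. Let $\sigma$ be their set of relation symbols, including $E_1,\dots,E_K$, and let $C$ be the set of constants of $D$.

We may assume that every rule has exactly one existential variable, which need not occur in its head. A rule with existential variables $z_1,\dots,z_l$ is replaced by
$$\beta\to\exists z_1H_1(\bar x,z_1),\quad H_1(\bar x,z_1)\to\exists z_2H_2(\bar x,z_1,z_2),\quad\dots,\quad H_l(\bar x,\bar z)\to\eta,$$
with fresh symbols $H_i$. The new rules imply the old one, and every model of the old one expands to a model of them.

Let $r\ge2$ be the maximal arity in $\sigma$ after this step, and put $w=r+2K$.

### 5.1 Closed Descriptions

**Features.** We define sets $F_0,\dots,F_K$ of formulas in one free variable, called *features*. The set $F_0$ consists of the atoms $R(x,\dots,x)$ with $R\in\sigma$. For $k\in[K]$, the set $F_k$ consists of the formulas
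$$\Diamond_k\delta\,(x)\;:=\;\exists y\,\Big(xE_ky\wedge\bigwedge_{f\in\delta}f(y)\Big),\qquad\delta\subseteq F_{k-1}.$$
The features in $F_k$ are invariant under $E_k$, and $|F_k|=\mathfrak t(k,|\sigma|)$. They are a positive, iterated form of the class-sorts of [10].

**Descriptions.** A *description* over a non-empty set $X$ is a set $\tau$ of atoms over $X$ and of formulas $f(x)$, where $f$ is a feature and $x\in X$. A map $g$ from $X$ to a structure *realises* $\tau$ if it makes all members of $\tau$ true. Formulas outside $\tau$ may be true as well.

The *pull-back* of $\tau$ along $h\colon Y\to X$ consists of the formulas over $Y$ that $h$ sends into $\tau$. For $Y\subseteq X$ this gives the *restriction* $\tau|_Y$. We say that $\tau'$ *extends* $\tau$ if $\tau'|_X=\tau$.

A description $\tau$ is *coherent* if the following hold for all $k\in[K]$.

- (C1) Its distinguished atoms define nested equivalence relations on $X$.
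- (C2) If $xE_ky\in\tau$, $\delta\subseteq F_{k-1}$ and $\delta(y)\subseteq\tau$, then $\Diamond_k\delta(x)\in\tau$.
- (C3) If $xE_ky\in\tau$, $f\in F_k$ and $f(x)\in\tau$, then $f(y)\in\tau$.

A *demand* of $\tau$ is a description over $X\cup\{z\}$, with $z$ fresh, of one of two kinds:

- $\eta(h(\bar x),z)$, for a rule $\beta(\bar x)\to\exists z\,\eta(\bar x,z)$ and a map $h$ with $\beta(h(\bar x))\subseteq\tau$;
- $\{xE_kz\}\cup\delta(z)$, for a formula $\Diamond_k\delta(x)\in\tau$.

Let $\Omega$ be the largest family of coherent descriptions with at most $w$ variables that has the following two properties.

- (Ω1) It is closed under pull-backs to sets of at most $w$ variables.
- (Ω2) If $\tau\in\Omega$ has fewer than $w$ variables, then each demand of $\tau$ is contained in some $\tau'\in\Omega$ over $X\cup\{z\}$ that extends $\tau$.

A union of such families is again one, so $\Omega$ exists. It is finite up to renaming of variables. We call its members *closed*.

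**Lemma 9.** Let $\tau$ be a description with at most $w$ variables.

- (a) There is a least closed description $\mathrm{cl}(\tau)\supseteq\tau$ over the same variables.
- (b) Every realisation of $\tau$ in a model of $\Sigma$ realises $\mathrm{cl}(\tau)$.
- (c) If a map of variables sends $\tau$ into a closed description $\tau'$, then it sends $\mathrm{cl}(\tau)$ into $\tau'$.

*Proof.* For a map $g$ from at most $w$ variables to a model of $\Sigma$, let $\tau_g$ consist of all atoms and features that $g$ makes true. These descriptions are coherent, and their family satisfies (Ω1) and (Ω2). Hence they are closed. The one-element structure with all relations full is a model of $\Sigma$, so the description containing every formula is closed.

The intersections $\tau_1\cap\tau_2$ of closed descriptions over the same variables are coherent, and their family satisfies (Ω1). It also satisfies (Ω2): a demand of the intersection is a demand of both $\tau_1$ and $\tau_2$, and we can intersect the two extensions. Thus $\Omega$ is closed under intersection, which proves (a).

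For (b), we have $\tau\subseteq\tau_g\in\Omega$. For (c), the pull-back of $\tau'$ is closed and contains $\tau$. ∎

The intersection argument is where the absence of disjunction is used. Note also that $\mathrm{cl}(\tau\cup\eta)$ extends $\tau$ whenever $\tau$ is closed, has fewer than $w$ variables, and has $\eta$ as a demand.

**Profiles and labels.** A *profile* is a closed description in one variable, viewed as a set of features. Every variable of a closed description has a profile, obtained by restriction. For $0\le k\le K$, the *$k$-label* of a profile $t$ is
$$t_{\ge k}=t\cap(F_k\cup\dots\cup F_K).$$
We regard $k$ as part of the label. By (C1) and (C3), $E_k$-related variables have the same $k$-label.

**Lemma 10.** Let $t$ be a profile and $k\in[K]$.

- (a) If an element of a structure satisfies $t_{\ge k}$, then its $E_k$-class contains an element satisfying $t$.
- (b) Let $\tau$ be closed, with at most $w-k$ variables, and let $t_{\ge k}(x)\subseteq\tau$. Then some closed extension of $\tau$ by $k$ variables contains $xE_ky$ and $t(y)$ for some variable $y$.

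*Proof.* By (C2), the label $t_{\ge k}$ contains $\Diamond_k(t\cap F_{k-1})$. A witness for this formula is $E_k$-related to the given element, so it satisfies all of $t_{\ge k-1}$. Repeating this $k$ times proves (a). For (b), obtain the witnesses from (Ω2) and transfer the features by (C1) and (C3). ∎

**Pairs.** For profiles $s,t$ and $k\in[K]$ with $s_{\ge k}=t_{\ge k}$, define the *pair description*
$$\pi_k(s,t)=\mathrm{cl}\big(s(x)\cup t(y)\cup\{xE_ky\}\big).$$

The rules may force two classes to coincide. The next definition detects this in advance. For $1\le k<K$, a $k$-label $\lambda$ is *rigid* if
$$xE_ky\in\mathrm{cl}\big(\lambda(x)\cup\lambda(y)\cup\{xE_{k+1}y\}\big).$$
By convention, $0$-labels and $K$-labels are never rigid.

**Lemma 11.** Let $\pi=\pi_k(s,t)$.

- (a) The profiles of $x$ and $y$ in $\pi$ are exactly $s$ and $t$.
- (b) If $k\ge2$ and $xE_{k-1}y\in\pi$, then $s_{\ge k-1}=t_{\ge k-1}$, and this label is rigid.

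*Proof.* (a) Lemma 10(b) gives a closed extension of $s(x)$ containing $xE_ky$ and $t(y)$. It contains $\pi$ by Lemma 9(c), so $x$ has profile $s$ in $\pi$. The argument for $y$ is symmetric.

(b) The two labels are equal by (a) and coherence. Call this label $\lambda$, and let
$$\tau=\mathrm{cl}\big(\lambda(x)\cup\lambda(y)\cup\{xE_ky\}\big).$$
Apply Lemma 10(b) twice. We obtain a closed extension $\tau'$ of $\tau$, with $2k\le w$ variables, that contains $xE_{k-1}x'$, $s(x')$, $yE_{k-1}y'$ and $t(y')$. Since $x'E_ky'\in\tau'$, it contains a copy of $\pi$ on $x',y'$. Hence it contains $x'E_{k-1}y'$, and therefore $xE_{k-1}y$. As $\tau'$ extends $\tau$, this last atom belongs to $\tau$. ∎

### 5.2 Canonical Model

Let $\Delta$ be the least description over $C$ that contains $D$ and satisfies $\mathrm{cl}(\Delta|_A)\subseteq\Delta$ for all non-empty $A\subseteq C$ with $|A|\le w$. All these restrictions are closed. Since $w\ge3$, it follows that $\Delta$ is coherent. By Lemma 9(b), the constants realise $\Delta$ in every model of $D$ and $\Sigma$.

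We construct finite descriptions $U_0,U_1,\dots$, each extending the previous one by one element. Along the way we declare certain sets of elements *guarded*. We maintain three invariants.

- (I1) $U_n$ is coherent, and its restriction to every guarded set is closed.
- (I2) The arguments of any atom of $U_n$ form a guarded set. Non-empty subsets of guarded sets are guarded.
- (I3) If $aE_{k+1}a'\in U_n$ and $a,a'$ have the same rigid $k$-label, then $aE_ka'\in U_n$.

By (I1) and (I2), every element has a profile. By Lemma 9(c), every closed description has property (I3).

*Base case.* Put $U_0=\Delta$. The guarded sets are the non-empty subsets of $C$ with at most $r$ elements.

*Inductive step.* Choose a rule $\beta\to\exists z\,\eta$ and a map $h$ with $\beta(h(\bar x))\subseteq U_n$. Make the choices so that every such pair is eventually treated, and stop if none remains. The set $G=h(\bar x)$ is guarded by (I2), because the rule has a guard.

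Take a fresh element $b$, and call $G\cup\{b\}$ the *bag* of $b$. Over this bag, put
$$\tau=\mathrm{cl}\big(U_n|_G\cup\eta(h(\bar x),b)\big).$$
Then $\tau$ extends $U_n|_G$. Let $t$ be the profile of $b$ in $\tau$.

For $k=K,\dots,1$ we define the set $J_k$ of old elements that will be $E_k$-related to $b$.

1. If $aE_kb\in\tau$ for some $a\in G$, then $J_k$ is the $E_k$-class of $a$ in $U_n$.
2. Otherwise, if $t_{\ge k}$ is rigid, then $J_k$ consists of the members of $J_{k+1}$ with $k$-label $t_{\ge k}$.
3. Otherwise $J_k=\emptyset$.

Each $J_k$ is empty or is an $E_k$-class with label $t_{\ge k}$; in case 2 this follows from (I3). Also $J_k\subseteq J_{k+1}$. We need two further facts:
$$J_k\cap G=\{a\in G\mid aE_kb\in\tau\};\tag{17}$$
$$\text{if } t_{\ge k}\text{ is rigid and }a\in J_{k+1}\text{ has }k\text{-label }t_{\ge k},\text{ then }a\in J_k.\tag{18}$$

Fact (17) is proved downwards from $K$, and is immediate in cases 1 and 3. In case 2, an element $a\in J_k\cap G$ would have $aE_{k+1}b\in\tau$. Rigidity would then give $aE_kb\in\tau$, contrary to the case assumption. Fact (18) holds by definition in case 2, and by (I3) in case 1.

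Now let $a\in J_K\setminus G$ have profile $s$, and let $k$ be least with $a\in J_k$. We call $\{a,b\}$ a *generic pair* and place on it a copy of $\pi_k(s,t)$. By Lemma 11(a), this changes neither profile. If $k\ge2$, then the copy does not contain $aE_{k-1}b$, by Lemma 11(b) and (18).

Let $U_{n+1}$ be the union of $U_n$, $\tau$ and these copies. The new guarded sets are the generic pairs and the subsets of the bag that contain $b$.

The pieces agree on their overlaps, so $U_{n+1}$ extends each of them. For an old element $a$, it contains $aE_kb$ exactly when $a\in J_k$. This gives (C1), and together with (18) it gives (I3). Invariant (I2) is clear. Conditions (C2) and (C3) concern two related elements; these form a guarded set, whose description is closed. Thus (I1) holds too.

Let $U=\bigcup_nU_n$, and let $\mathfrak U$ be the structure given by the atoms of $U$. It interprets $E_1,\dots,E_K$ as nested equivalences and is a model of $D$ and $\Sigma$.

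### 5.3 Nodes and Their Origins

From now on we treat elements and classes alike. Classes with rigid labels are left out, since such a class is determined by its label and the class above it.

**Nodes.** Let $\tau$ be a closed description, or $\Delta$, or $U$. For $0\le k\le K$, a *node of level $k$* is an $E_k$-class of $\tau$ whose $k$-label is not rigid. Nodes of different levels are considered distinct. Nodes of level $0$ are identified with elements.

The *parent* of a node of level below $K$ is the node of least higher level that contains it. We identify the nodes of a restriction $\tau|_Y$ with the nodes of $\tau$ that meet $Y$. This identification preserves labels and parents.

A realisation $g$ of $\tau$ sends a node $i$ of level $k$ to an $E_k$-class $g(i)$ of the structure. All members of $g(i)$ satisfy the label of $i$, and $g(i)$ is contained in the image of the parent of $i$.

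**Age.** A node of $U$ is a *database node* if it contains a constant. Any other node $v$ has an earliest element, and we write $B(v)$ for the bag of that element.

We order the nodes of $U$ by age. Database nodes are the oldest, in any order. The others are ordered by their earliest elements, and among nodes with the same earliest element, higher levels are older. Thus a non-database node is younger than its parent.

The construction has the following property:

$(\ast)$ If a node meets the bag $G\cup\{b\}$ of $b$, and $b$ is not its earliest element, then it meets $G$.

Indeed, suppose that a node of level $k$ contains $b$ and an earlier element. Then $J_k\neq\emptyset$. The label is not rigid, so case 1 was used.

**Derivations.** A *pointed description* is a pair $(\tau,\bar\imath)$, where $\tau$ is closed and $\bar\imath$ is a possibly empty tuple of distinct nodes of $\tau$. A *step* leads from $(\tau,\bar\imath)$ to $(\tau',\bar\imath)$ in one of three ways.

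- (S1) $\tau'$ is the restriction of $\tau$ to a set that meets all nodes of $\bar\imath$.
- (S2) $\tau$ has fewer than $w$ variables, and $\tau'=\mathrm{cl}(\tau\cup\eta)$ for a demand $\eta$ of $\tau$.
- (S3) $\tau=s(x)$ for a profile $s$, and $\tau'$ is a pair description $\pi_k(s,t)$.

In (S2) and (S3), $\tau'$ extends $\tau$, so $\bar\imath$ is also a tuple of nodes of $\tau'$. We write $\Rightarrow$ for reachability by steps and renamings of variables. Steps preserve the labels of the tracked nodes and the parent relation between them.

**Lemma 12.** Let $(\tau,\bar\imath)\Rightarrow(\tau',\bar\imath')$, and let $g$ realise $\tau$ in a model of $\Sigma$. Then some realisation $g'$ of $\tau'$ in that model satisfies $g'(\bar\imath')=g(\bar\imath)$.

*Proof.* For (S1), restrict $g$. For (S2), choose a witness for the demand and apply Lemma 9(b). For (S3), apply Lemma 10(a) and then Lemma 9(b). ∎

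**Lemma 13.** Let $G$ be a guarded set. Let $\bar v$ be a tuple of distinct nodes of $U$ that meet $G$, closed under parents. Then there is a guarded set $G_0$ meeting all nodes of $\bar v$ such that $(U|_{G_0},\bar v)\Rightarrow(U|_G,\bar v)$ and one of the following holds.

- (i) $G_0\subseteq C$.
- (ii) $G_0=B(v)$, where $v$ is the youngest node of $\bar v$ and is not a database node.
- (iii) $G_0$ is a generic pair, and $\bar v$ is non-empty.

*Proof.* We use induction on the stage at which $G$ was declared guarded. At stage $0$ we have (i). Otherwise $G$ contains the element $b$ created at that stage. Let $B=G'\cup\{b\}$ be its bag.

Suppose that $G=\{a,b\}$ is a generic pair. If $\bar v$ is non-empty, we have (iii). If it is empty, apply the induction hypothesis to $\{a\}$ and append a step (S3).

Now suppose that $G\subseteq B$. A step (S1) leads from $B$ to $G$. If $b$ is the earliest element of some node of $\bar v$, then it is the earliest element of the youngest one, and we have (ii). Otherwise all nodes of $\bar v$ meet $G'$, by $(\ast)$. A step (S2) leads from $G'$ to $B$, and we apply the induction hypothesis to $G'$. ∎

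### 5.4 Certificates

A certificate is a finite collection of closed descriptions, glued together along nodes.

**Definition 14.** A *pattern* is a finite set of *items*, some of which are called *tokens*. A *target* is a token or a database node. Each item $p$ has a closed description $\tau_p$ and a partial map $\ell_p$ from the nodes of $\tau_p$ to targets.

A token $p$ also has a marked node $*_p$ of $\tau_p$, outside the domain of $\ell_p$. Its level and label are those of $*_p$. If $*_p$ has a parent $i$, then $\ell_p(i)$ must be defined, and is called the parent of $p$. We write $\ell_p^+$ for $\ell_p$ extended by $*_p\mapsto p$.

The following conditions are required.

- (P1) The graph with an edge from $p$ to each token in the range of $\ell_p$ is acyclic.
- (P2) The domain of each $\ell_p$ is closed under parents, and $\ell_p$ preserves labels and parents.
- (P3) For each item $p$, with $\bar\imath$ listing the domain of $\ell_p$, we have $(\tau,\bar\jmath)\Rightarrow(\tau_p,\bar\imath)$ for some $(\tau,\bar\jmath)$ such that one of the following holds:
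  - (i) $\tau=\Delta|_A$ for some $A\subseteq C$ with $|A|\le r$, and $\bar\jmath=\ell_p(\bar\imath)$;
  - (ii) $\tau=\tau_u$ for a token $u$ in the range of $\ell_p$, and $\ell^+_u(\bar\jmath)=\ell_p(\bar\imath)$;
  - (iii) $\tau$ is a pair description, and $\bar\imath$ is non-empty.

A *certificate* for $Q$ consists of a pattern, a disjunct $q$ of $Q$, and a map $\mu$ from the terms of $q$ to targets of level $0$ that fixes constants. For each atom $R(\bar x)$ of $q$, there must be an item $p$ and an atom $R(\bar y)\in\tau_p$ with $\ell_p(\bar y)=\mu(\bar x)$.

**Lemma 15.** If $Q$ has a certificate, then $D,\Sigma\models Q$.

*Proof.* Let $\mathfrak M$ be a model of $D$ and $\Sigma$. We assign a class $\mathrm{val}(u)$ of $\mathfrak M$ to every target $u$. For a database node, it is the class given by the interpretation of the constants. For each item $p$ we construct a realisation $g_p$ of $\tau_p$ with
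$$g_p(i)=\mathrm{val}(\ell_p(i))\quad\text{for all }i\text{ in the domain of }\ell_p.$$
If $p$ is a token, we then put $\mathrm{val}(p)=g_p(*_p)$. Consequently, the members of $\mathrm{val}(u)$ always satisfy the label of $u$, and $\mathrm{val}(u)$ is contained in the value of the parent of $u$.

By (P1), we can treat $p$ after all tokens in the range of $\ell_p$. Take $(\tau,\bar\jmath)$ from (P3). By Lemma 12, it suffices to find a realisation of $\tau$ that sends $\bar\jmath$ to $\mathrm{val}(\ell_p(\bar\imath))$. In case (i), use the interpretation of the constants. In case (ii), use $g_u$.

In case (iii), let $\tau=\pi_k(s,t)$. Assign the classes $\mathrm{val}(\ell_p(\bar\imath))$ to the nodes $\bar\jmath$. By (P2), this assignment respects labels and containment. The tuple $\bar\jmath$ is non-empty and closed under parents, so it contains the unique node of level $K$ of $\tau$.

We extend the assignment downwards. Let $j$ be an unassigned node whose parent has a class, and let $t'$ be the profile of a variable in $j$. By Lemma 10(a), the class of the parent contains an element satisfying $t'$. Assign to $j$ the class of this element at the level of $j$.

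In the end, the variables $x,y$ of $\tau$ receive elements $a,b$ that satisfy $s$ and $t$. Let $k'\ge k$ be least such that $s_{\ge k'}$ is not rigid. Then $x$ and $y$ share a node of level $k'$, so $aE_{k'}b$. At each of the levels $k'-1,\dots,k$, the profiles $s$ and $t$ have the same rigid label. Repeated use of Lemma 9(b) therefore gives $aE_kb$. By the same lemma, $(a,b)$ realises $\tau$. This realisation sends each node to its assigned class.

Finally, $\mathrm{val}\circ\mu$ satisfies every atom of $q$ in $\mathfrak M$. ∎

### 5.5 A Finite Image of the Canonical Model

Let $|Q|\ge1$ be the length of $Q$, and put
$$m=(K+1)|Q|,\qquad d=(K+1)(r+1),\qquad N=2m+2dm^2(m+1).$$

**Shapes and tags.** Let $v$ be a non-database node of $U$. Enumerating $B(v)$ turns $U|_{B(v)}$ into a description over variables $x_1,x_2,\dots$. For a node $i$ of this description, let $v[i]$ be the corresponding node of $U$. If $v[i]$ is older than $v$, we call $i$ a *port* of $v$, and $v[i]$ a *predecessor* of $v$. There are at most $d$ ports. The parent of $v$, if it exists, is a predecessor.

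The *shape* of $v$ consists of this description, the position of $v$ in it, and the set of ports.

Following an idea of Rosati [20, 3], we give $v$ a *tag* in $[d^{m+1}]$. It must differ from the tags of all non-database nodes reachable from $v$ in $1,\dots,m$ predecessor steps. There are fewer than $d^{m+1}$ such nodes, all older than $v$, so tags can be chosen in order of age.

**Similar nodes.** We define equivalence relations $\approx_e$ on the nodes of $U$. A database node is related only to itself. For the other nodes:

- $v\approx_0v'$ if they have the same shape and the same tag;
- $v\approx_{e+1}v'$ if $v\approx_0v'$ and $v[i]\approx_ev'[i]$ for all ports $i$.

Each $\approx_e$ has finite index, and $\approx_{e+1}$ refines $\approx_e$. Related nodes have the same label.

Let $\mathfrak F$ be the quotient of $\mathfrak U$ by $\approx_N$, in which each relation is the image of the corresponding relation of $\mathfrak U$. It is a finite relational structure. We do not claim that it satisfies $\Sigma$, or that its relations $E_k$ are transitive.

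**Lemma 16.** If $\mathfrak F\models Q$, then $Q$ has a certificate with at most $2m$ items.

*Proof.* Let the disjunct $q$ have a match in $\mathfrak F$. For each term $x$ of $q$, choose an element $a_x$ of $\mathfrak U$ representing its value. For each atom $R(x_1,\dots,x_l)$ of $q$, choose an atom $R(a_1,\dots,a_l)\in U$ with $a_j\approx_Na_{x_j}$ for all $j$.

*Initial system.* We create two kinds of items.

- For each non-database node $v$ containing some $a_x$, there is a token $p$ with *source* $\hat p=v$. Its description, marked node and ports are given by the shape of $v$. We put $p[i]=v[i]$.
- For each atom of $q$, there is an item $p$ with description $U|_{\{a_1,\dots,a_l\}}$. All its nodes are ports, and $p[i]$ is the node of $U$ corresponding to $i$.

There are at most $m$ tokens and at most $2m$ items. A database node is its own source.

A *link* is a triple $(p,i,u)$, where $i$ is a port of the item $p$ and $u$ is a target. A system of links has *precision $e$* if $p[i]\approx_e\hat u$ for each of its links.

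Let $\mu(x)$ be the target with source $a_x$. For each token of level below $K$, link the port of its parent to the target whose source is that parent. For each atom item, link the node $a_j$ to $\mu(x_j)$, for every $j$. This system has precision $N$.

*Saturation.* We apply the following operations as long as one of them changes the system. For each, we check that precision $e\ge1$ drops by at most one.

**(R1)** If there are links $(p,i,u)$ and $(p,i,u')$ with $u\ne u'$, delete $u'$ and replace it by $u$ in all links and in $\mu$.

Here $\hat u\approx_e\hat u'$, so $u$ and $u'$ are tokens of the same shape. Links into $u'$ keep their precision. Links out of $u'$ lose at most one, because $\hat u[j]\approx_{e-1}\hat u'[j]$ for all ports $j$.

**(R2)** Suppose that there are links $(p,i,u)$ and $(p,i',u')$, that $v=p[i]$ is not a database node, and that $p[i']=v[j]$ for a port $j$ of $v$. Add the link $(u,j,u')$.

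Here $\hat u\approx_ev$, so $u$ is a token and $\hat u[j]\approx_{e-1}v[j]\approx_e\hat u'$.

**(R3)** Suppose that there is a link $(p,i,u)$ and that $i$ has a parent $i'$. If $u$ is a database node, let $u'$ be its parent. Otherwise let $u'$ be a target to which $u$ links the parent of $*_u$. Add the link $(p,i',u')$.

The parent of a port is a port. If $u$ is a database node, then $p[i]=u$ and $p[i']=u'$. Otherwise $p[i]\approx_e\hat u$, so the parents of these nodes are $\approx_{e-1}$-related. Hence $p[i']\approx_{e-1}\hat u'$.

*Termination.* No operation creates an item, so (R1) is applied at most $m$ times. While the system has precision $0$ or more, a port is linked either to a single database node or to at most $m$ tokens. Thus there are at most $2dm^2$ links. Operations (R2) and (R3) add a link, so at most $2dm^2$ of them occur in a row. The process therefore stops within $m+2dm^2(m+1)$ operations. By the choice of $N$, the final system has precision $m$.

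*The result is a certificate.* Since (R1) no longer applies, the links define partial maps $\ell_p$. These preserve labels. Each token of level below $K$ still has its parent link, so (R3) gives (P2). The atom items give the condition on $\mu$.

For (P1), suppose that there is a cycle of tokens $u_0,u_1,\dots,u_n=u_0$, with $1\le n\le m$ and links $(u_j,i_j,u_{j+1})$. Put $v_0=\hat u_0$ and $v_{j+1}=v_j[i_j]$. By induction on $j$, the node $v_j$ is defined and $v_j\approx_{m-j}\hat u_j$. Hence $v_n$ has the same tag as $v_0$. But $v_n$ is reached from $v_0$ in $n$ predecessor steps, which contradicts the choice of tags.

For (P3), let $\bar\imath$ list the domain of $\ell_p$. Apply Lemma 13 to the tuple $\bar v=p[\bar\imath]$ and the guarded set described by $\tau_p$. We consider its three cases.

- In case (i), all nodes of $\bar v$ are database nodes. Hence $\ell_p(\bar\imath)=\bar v$, and (P3)(i) holds.
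- In case (ii), let $v=p[i]$ be the youngest node of $\bar v$, and let $u=\ell_p(i)$. Then $u$ is a token with the shape of $v$. So $\tau_u$ is a copy of $U|_{B(v)}$, in which $*_u$ corresponds to $v$. Every other node $p[i']$ of $\bar v$ meets $B(v)$ and is older than $v$. It therefore equals $v[j]$ for a port $j$, and (R2) gives $\ell_u(j)=\ell_p(i')$. Thus (P3)(ii) holds.
- In case (iii), the description of a generic pair is a pair description, so (P3)(iii) holds. ∎

**Proposition 17.** The following are equivalent:

1. $D,\Sigma\models Q$;
2. $\mathfrak U\models Q$;
3. $\mathfrak F\models Q$;
4. $Q$ has a certificate with at most $2m$ items.

*Proof.* The structure $\mathfrak U$ is a model of $D$ and $\Sigma$, and it maps homomorphically onto $\mathfrak F$. Hence 1 implies 2, and 2 implies 3. Lemmas 16 and 15 close the cycle. ∎

### 5.6 Finite Controllability

**Proof of Theorem 3.** Suppose that $D,\Sigma\not\models Q$. Then $\mathfrak F\not\models Q$ by Proposition 17. We use Theorem 6 to find a finite model that maps homomorphically to $\mathfrak F$.

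Introduce a unary predicate $P_a$ for each element $a$ of $\mathfrak F$. Let $\varphi$ be the conjunction of the following sentences:

- the rules of $\Sigma$;
- a sentence saying that each element satisfies exactly one $P_a$;
- for each $R\in\sigma$, including the distinguished symbols,
$$\forall\bar x\,\Big(R(\bar x)\to\bigvee_{\bar a\in R^{\mathfrak F}}\bigwedge_jP_{a_j}(x_j)\Big);$$
- the existential closure of $D\wedge\bigwedge_{c\in C}P_{[c]}(c)$, where the constants are read as variables and $[c]$ is the image of $c$ in $\mathfrak F$.

We relativise the existential quantifiers by atoms with fresh relation symbols. Then $\varphi$ is a constant-free, equality-free sentence of GF. It holds in $\mathfrak U$ when each $P_a$ is interpreted as the preimage of $a$ and the fresh guards are full.

By Theorem 6, $\varphi$ has a finite model $\mathfrak M$. Interpret the constants by the witnesses of the last conjunct. Then $\mathfrak M$ is a model of $D$ and $\Sigma$. The predicates $P_a$ define a homomorphism from its $\sigma$-reduct to $\mathfrak F$ that respects the constants. Hence $\mathfrak M\not\models Q$. ∎

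### 5.7 Decision Procedure

**Proof of Theorem 4.** The lower bounds are Theorem 2. For the upper bounds we test condition 4 of Proposition 17. This condition refers only to $\Omega$ and $\Delta$, since the database nodes are the nodes of $\Delta$.

1. Compute $\Omega$. Start with all coherent descriptions in at most $w$ variables, up to renaming, and repeatedly remove those violating (Ω1) or (Ω2).
2. Compute the rigid labels and the relation $\Rightarrow$.
3. Compute $\Delta$ by repeatedly closing its restrictions to at most $w$ constants.
4. Enumerate all candidates for a certificate with at most $2m$ items, and check Definition 14.

The number of descriptions over a fixed set of at most $w$ variables is bounded by
$$T=2^{\,|\sigma|w^r+wK\,\mathfrak t(K,|\sigma|)}.$$
For fixed $K\ge1$ this is $(K{+}1)$-exponential. Each description has at most $w(K+1)$ nodes, and there are at most $(K+1)|C|+2m$ targets. All four steps therefore take time at most $(T\cdot|D|)^{P}$, where $P$ is polynomial in $K$, $w$ and the sizes of $\Sigma$ and $Q$.

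This bound is $(K{+}1)$-exponential for fixed $K$, and it gives membership in Tower in general. If $\Sigma$ and $Q$ are fixed, we first discard the atoms of $D$ with non-distinguished symbols that occur in neither. Then $T$ and $P$ are constants, and the bound is polynomial in $|D|$. ∎

## 6 Related Work

**Rules with transitivity.** Gottlob, Pieris and Tendera [17] showed that query entailment is undecidable for two-variable GF with transitive guards. Amarilli, Benedikt, Bourhis and Vanden Boom [1] obtain decidability when transitive relations are not used as guards. Baget, Bienvenu, Mugnier and Rocher [2] treat linear rules, for atomic queries and, under a safety condition, for conjunctive queries. Feier, Gogacz and Murlak [9] give an Ackermann lower bound for linear rules with several head atoms. These settings allow several unrelated transitive predicates, so they are incomparable with ours.

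**Cross products.** An equivalence with a single class expresses cross products of unary predicates. Such products were combined with guarded languages by Bourhis, Morak and Pieris [4], and they are available in the Triguarded Fragment [18]. They are also expressible by sticky rules [6], which Gogacz and Marcinkowski proved finitely controllable [13]. Gottlob, Manna and Pieris studied combinations of sticky and guarded rules [15, 16]. The transitivity axiom is neither sticky nor guarded. In our setting there are unboundedly many classes, and the rules create and merge them.

**Logics with equivalences.** Satisfiability is decidable for two-variable logic with nested equivalences [12] and for Maslov's class with one equivalence [11]. The Unary Negation Fragment with equivalences has the finite model property [8]. It can negate conjunctive queries, but it cannot require a witness for every pair in a class.

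**Techniques.** The family $\Omega$ is a positive analogue of the sets of labelled types in [10]. Tags and histories of bounded depth come from the finite chase of Rosati [20] and the covers of Bárány, Gottlob and Otto [3]. Finite quotients of the chase are also central to [13]. Our additions are the rigid labels, which remove the merging of classes, and the certificates, which treat classes as nodes so that unification never needs a new token.

## 7 Concluding Remarks

**Unguarded two-variable bodies.** Decidability and finite controllability persist if rules whose bodies have at most two variables are exempt from guardedness. Introduce $E_{K+1}$ and use it to guard these bodies. Let it relate all constants of $D$, and in each head let it relate the existential variables to a body variable. A countermodel of the original instance gives one of the new instance by making $E_{K+1}$ full. Conversely, restrict a countermodel of the new instance to the $E_{K+1}$-class of the constants.

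**Negative constraints.** Constraints $\beta\to\bot$, with $\beta$ an arbitrary conjunction of equality-free atoms, can also be added. It suffices to make the existential closure of $\beta$ a further disjunct of $Q$.

**Open questions.** We have not treated constants in rules or queries with regular path expressions. Theorem 3 fails for the latter, since $P(x)\to\exists y\,(R(x,y)\wedge P(y))$ and $P(c)$ force an $R$-cycle in finite models only. We leave the decidability of their entailment open.

## A Undecidability: Independent Equivalences and Equality

We prove Theorem 5 by reduction from the halting problem for two-counter machines started with both counters at zero. The two constructions are disjunction-free versions of ideas in [10] and [14]. In both, $E$ is a distinguished equivalence.

**Common part.** The predicates $S$, $Z$ and $\mathrm{Pos}$ stand for successor, zero and positivity. The atom $\mathrm{Conf}_s(x,y)$ says that the machine reaches state $s$ with counter values $x$ and $y$. The database contains $Z(c)$ and $\mathrm{Conf}_{s_0}(c,c)$, where $s_0$ is the initial state. The rule
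$$xEx\to\exists x'\,\big(S(x,x')\wedge \mathrm{Pos}(x')\big)$$
gives an $S$-chain $c=a_0,a_1,\dots$ in every model, with $\mathrm{Pos}(a_n)$ for $n>0$.

An increment of the first counter is written as
$$\mathrm{Conf}_s(x,y)\to\exists x'\,\big(S(x,x')\wedge \mathrm{Conf}_{s'}(x',y)\big).$$
A zero test with decrement is written as
$$\mathrm{Conf}_s(x,y)\wedge Z(x)\to \mathrm{Conf}_{s'}(x,y),$$
$$\mathrm{Conf}_s(x,y)\wedge \mathrm{Pos}(x)\to\exists x'\,\big(S(x',x)\wedge \mathrm{Conf}_{s''}(x',y)\big).$$
The second counter is treated symmetrically. The query is $\exists x,y\,\mathrm{Conf}_{\mathrm{halt}}(x,y)$.

In each setting we add rules that hold in an expansion of the intended structure on $\mathbb N$. So the query is not entailed if the machine runs forever. In an arbitrary model, we then define when an element *has value $n$*, in such a way that:

- $c$ has value $0$;
- value $0$ implies $Z$, and a positive value implies $\mathrm{Pos}$;
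- if $S(x,x')$, then $x$ has value $n$ exactly when $x'$ has value $n+1$.

Given these properties, induction on the run shows that the query is entailed if the machine halts.

**Two equivalences.** Let the equivalences be $G_0=E$ and $G_1$. Add the atom $P_0(c)$ and the following rules, for $b,e\in\{0,1\}$ and $H\in\{Z,\mathrm{Pos}\}$:
$$S(x,x')\wedge P_b(x)\to P_{1-b}(x')\wedge xG_bx',\qquad S(x,x')\wedge P_{1-b}(x')\to P_b(x),$$
$$xG_ey\wedge P_b(x)\wedge P_b(y)\to xG_{1-e}y,\qquad xG_0y\wedge xG_1y\wedge H(x)\to H(y).$$
On $\mathbb N$, let $P_b$ denote parity $b$, and let $G_b$ be generated by the pairs $(n,n+1)$ with $n$ of parity $b$.

Say that $x$ has value $n$ if $P_{n\bmod2}(x)$, $xG_0a_n$ and $xG_1a_n$. The first two properties are clear. For the third, let $S(x,x')$ and $b=n\bmod 2$, and suppose that $x$ has value $n$ or $x'$ has value $n+1$. By the first two rules, $P_b(x)$ and $P_{1-b}(x')$ hold, and $x,x',a_n,a_{n+1}$ lie in one $G_b$-class. By the third rule, $x$ has value $n$ and $x'$ has value $n+1$.

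**Equality.** Add instead the rules
$$S(x,y)\to xEy,\qquad xEy\wedge Z(x)\wedge Z(y)\to x=y,$$
$$yEy'\to\exists z\,\big(W(y,y',z)\wedge Z(z)\wedge yEz\big),$$
$$W(y,y',z)\to\exists z'\,\big(S(z,z')\wedge W(y,y',z')\big),$$
$$W(y,y',z)\wedge S(z,y)\wedge S(z,y')\to y=y',\qquad W(y,y',z)\wedge S(y,z)\wedge S(y',z)\to y=y'.$$
On $\mathbb N$, let $E$ and $W$ be full.

In any model, $W(y,y',a_n)$ holds for all $n$ and all $y,y'$ in the $E$-class of $c$. For $n=0$, this is because $c$ is the only element of its class satisfying $Z$. If the claim holds for $n$, then $a_{n+1}$ is the only $S$-successor of $a_n$, so the claim holds for $n+1$.

Consequently, each $a_n$ has exactly one $S$-successor and at most one $S$-predecessor. Saying that $x$ has value $n$ when $x=a_n$ gives the three properties. ∎
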